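# Tight Iteration Bounds for Agnostic System Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative system identification fits a model, synthesizes a controller, runs it and repeats. Ross and Bagnell showed that this loop succeeds given an accurate model class with a no-regret learner and a good exploration distribution. We determine how many iterations are needed. Consider SVM dynamics of norm $K$ with one random disturbance bit per step, and $m$ trajectories per iteration. If $m$ is a large enough polynomial and the horizon is at least polylogarithmic, reaching regret $\epsilon$ takes

$$\Theta\Big(\min\Big\{K^2,\ \frac{\log|A|}{\epsilon\,(1-\gamma)^2\log m}\Big\}\Big)$$

iterations. This can be exponential in the horizon. The lower bound is unconditional and applies to every algorithm, even when the class contains the real system and the exploration data come from an optimal policy. Without the disturbance bit, the dependence on $1/\epsilon$ becomes logarithmic. The method that attains the second term is agnostic and needs only supervised learning.

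## 1. Introduction

In model-based reinforcement learning (MBRL), putting a new controller on the real system often costs far more than gathering further data with the current one. The number of iterations between system identification and controller synthesis is therefore a resource of its own. Ross and Bagnell (2012) showed that fitting a single model to exploration data can fail, and that an iterative method, DAgger, repairs the failure. Their bound on the number of iterations grows polynomially with both the complexity of the model class and the inverse accuracy.

Later work suggests that most of these iterations could be saved. For finite classes containing the real system, pessimistic planning needs no interaction at all (Uehara & Sun, 2022). For linear MDPs, a number of deployments proportional to the horizon suffices at any accuracy, under a reachability condition (Huang et al., 2022).

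We show that neither saving is available under the hypotheses of Ross and Bagnell. For their own example class, bounded-norm SVMs, every batch method needs exponentially many samples in the horizon. If the system also receives one random bit per step, no method converges faster than $1/N$ in the number of iterations $N$, until $N$ is of order $K^2$. We then give a method that attains this rate up to a constant factor. It keeps the form of DAgger's agnostic guarantee, and replaces the online regret by a term that does not depend on the model class.

The hard system hides a long chain of secrets, of which each iteration exposes one. A short trajectory cannot test the whole chain. The disturbance, however, can steer a bisection search that catches an uninformed controller with probability inversely proportional to the chain's length.

Section 2 gives notation and related work. Section 3 presents the lower bound and Section 4 the matching methods. All proofs are in the supplementary material at the end.

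## 2. Background and Notation

The system is an MDP with finite state and action sets $S$ and $A$, where $|A|\ge2$. Its transitions $T$ are unknown. The initial distribution $\mu$, the cost $C(s,a)\in[0,1]$ and the discount $\gamma$ are known. Let $\tau=1/(1-\gamma)$ be the horizon and $H=\gamma\tau^2$.

Policies may be randomized and history-dependent. For a policy $\pi$, let $J(\pi)$ be its expected discounted cost, $D^t_\pi$ its state-action distribution at time $t$, and $D_\pi=(1-\gamma)\sum_{t\ge1}\gamma^{t-1}D^t_\pi$. The regret of $\pi$ against $\pi'$ is $J(\pi)-J(\pi')$. For an exploration distribution $\nu$, let $c^\pi_\nu=\sup_{s,a}D_\pi(s,a)/\nu(s,a)$.

An *$(N,m)$-learner* runs for $N$ iterations. In each one it chooses a policy, then observes $m$ independent trajectories of that policy from $\mu$ and $m$ independent transitions from pairs $(s,a)\sim\nu$. It finally outputs a policy $\hat\pi$. It knows the model class, sees $\nu$ only through samples, and has unlimited computation.

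For policies $\pi_{1:N}$ and models $\hat T^{1:N}$, put $\rho_n=\frac12\nu+\frac12D_{\pi_n}$ and

$$\bar\epsilon_{\rm prd}=\frac1N\sum_{n=1}^N\mathbb E_{(s,a)\sim\rho_n}\|T_{sa}-\hat T^n_{sa}\|_1 .$$

Ross and Bagnell (2012, Lem. 4.1) prove that if each $\pi_n$ is optimal for $\hat T^n$, then the uniform mixture $\bar\pi$ satisfies, for every $\pi'$,

$$J(\bar\pi)\le J(\pi')+c^{\pi'}_\nu H\,\bar\epsilon_{\rm prd}.\tag{1}$$

DAgger picks the models by online learning, so that $\bar\epsilon_{\rm prd}\le\bar\epsilon_{\rm mdl}+\bar\epsilon_{\rm rgt}$. Here $\bar\epsilon_{\rm mdl}$ is the average error of the best single model in the class, and $\bar\epsilon_{\rm rgt}$ is the average online regret.

**SVM Systems:** A state is a pair $s=(z,\xi)$. The disturbance $\xi$ is either constant (the *deterministic* case) or a fresh fair bit at every step (the *one-bit* case). Given known features with $\|\phi(s,a,z')\|\le1$, the model with weights $w$ predicts the next $z$ as $\arg\max_{z'}\langle w,\phi(s,a,z')\rangle$.

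The system is *$K$-separable* if the next $z$ is a function $f(s,a)$ and some $w$ with $\|w\|\le K$ satisfies

$$\langle w,\phi(s,a,f(s,a))\rangle\ge1+\langle w,\phi(s,a,z')\rangle\qquad\text{for all }s,a\text{ and }z'\ne f(s,a).$$

The deterministic case is the SVM example of Ross and Bagnell, for which they use $N=O(K^2\tau^4/\epsilon^2)$ iterations with $m=1$. In both cases the $L_1$ error is twice the classification error, so their analysis applies to both.

We use one standard fact. On a $K$-separable system, the multi-class perceptron makes at most $4K^2$ mistakes (Collins, 2002). Hence, on $m$ i.i.d. transitions, a uniformly chosen iterate has expected classification error at most $4K^2/m$. We call this iterate the *perceptron fit*.

**Related Work:** Uehara and Sun (2022) obtain regret $\tilde O\big(\tau^2\sqrt{c^{\pi'}_\nu\ln|\mathcal T|/m}\big)$ from exploration data alone, for a finite class $\mathcal T$ containing $T$. Their argument needs every model that fits the data to generalize, which online learnability does not imply when there are many labels. Daniely et al. (2015) and Daniely and Shalev-Shwartz (2014) exhibited this gap in multi-class learning, using labels that name the true hypothesis. Our crash states borrow that device.

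The closest lower bounds concern deployments without an exploration distribution. For linear MDPs and arbitrary policies, Huang et al. (2022) prove a bound nearly linear in the horizon; see also Qiao and Wang (2023). Johnson et al. (2023) prove a bound doubly logarithmic in the dimension. None of these grows polynomially in $1/\epsilon$, or faster than linearly in the horizon. Viano et al. (2026) separate offline from interactive imitation learning. For DAgger-style identification, Yan et al. (2020) prove fast class-dependent rates for the online loss, and Vemula et al. (2023) reduce the planning cost per iteration.

Revealing one secret per round is familiar from parallel optimization (Nemirovski, 1994). Locating a false step by bisection comes from Savitch (1970) and from refereed computation (Canetti et al., 2011). Our main algorithm plans with a KL penalty toward the last policy, in the manner of Levine and Abbeel (2014) and Sun et al. (2018). Its analysis uses the telescoping argument for natural policy gradient (Agarwal et al., 2021).

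## 3. A System That Reveals One Secret per Iteration

The construction has integer parameters $M,\ell,g\ge1$ and $d\ge0$. Let $L=2^dg$. A *word* is a string of $\ell$ bits. Fix a map from $A$ onto $\{0,1\}^b$, where $b=\lfloor\log_2|A|\rfloor$, so that the controller writes $b$ bits with each action.

The system hides a table of words $Y=(y_{i,p})$. It has a row for each *scenario* $i\in\{1,\dots,M\}$ and a column for each *position* $p\in\{1,\dots,L\}$. Let $Y_{\le p}$ denote its first $p$ columns, and set $x_0=y_{i,0}=0^\ell$. An episode starts in a uniformly random scenario $i$ and proceeds as follows.

1. The controller writes a word $x_L$. The current interval is $[0,L]$.
2. The following happens $d$ times. The controller writes a word $x_p$ for the midpoint $p$ of the current interval. The next disturbance bit then selects the left or right half as the new interval.
3. The interval is now $[u,u+g]$ for some $u$. The controller writes $x_{u+1},\dots,x_{u+g-1}$ as one string.
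4. A final step, whose action is ignored, gives the verdict. A position $p\in\{u+1,\dots,u+g\}$ is a *break* if $x_{p-1}=y_{i,p-1}$ and $x_p\ne y_{i,p}$. If there is no break, the system moves to $\mathsf{safe}$. Otherwise it moves to $\mathsf{crash}(Y_{\le p})$, where $p$ is the first break.

Until the verdict, $z$ simply records the scenario and all earlier actions and disturbances. After the verdict, $z$ never changes. There is a state $\mathsf{crash}(U)$ for every table $U$ with $M$ rows and between $1$ and $L$ columns, so $S$ does not depend on $Y$.

The cost is 1 in crash states and 0 elsewhere. The four stages take

$$h=(d+1)\lceil\ell/b\rceil+\lceil(g-1)\ell/b\rceil+1$$

steps, so $J(\pi)=\tau\gamma^h\Pr_\pi[\text{crash}]$. The expert $\pi^*$ always writes $x_p=y_{i,p}$, and $J(\pi^*)=0$. We take $\nu=D_{\pi^*}$, so that $c^{\pi^*}_\nu=1$. When $d=0$, no disturbance is needed.

### 3.1 Analysis

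Although the table is large, the system is simple for an online learner.

**Lemma 3.1.** *There is a feature map, independent of $Y$, for which the system is $\sqrt{4L+1}$-separable for every $Y$.*

An episode involves only $d+g$ positions. Even so, a controller that does not know the last word cannot avoid a break.

**Lemma 3.2.** *For every $Y$ and every policy, $\Pr[\text{crash}]\ge2^{-d}\Pr[x_L\ne y_{i,L}]$.*

To expose column $p$, the learner must write the correct word at position $p-1$ in a scenario it has never met. The columns therefore have to be learned in order.

**Lemma 3.3.** *Let $N+1\le L\le2N$, $M=18N^2m^2$ and $2^\ell\ge16N^2m$. If $Y$ is uniformly random, the output of any $(N,m)$-learner writes $x_L=y_{i,L}$ with probability at most $1/2$.*

These lemmas give the lower bound.

**Theorem 3.1.** *Let $K^2\ge9N$, $\ell=\lceil\log_2(16N^2m)\rceil$ and $b=\lfloor\log_2|A|\rfloor$. In each case below, for every $(N,m)$-learner there is a $K$-separable system, with optimal policy $\pi^*$ and $\nu=D_{\pi^*}$, on which the stated bound holds.*

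*(a) In the one-bit case, if $\tau\ge8\lceil\ell/b\rceil\log_2(4N)$,*

$$\mathbb E J(\hat\pi)\ge J(\pi^*)+\frac\tau8\min\Big\{1,\ \frac{\tau b}{4\ell N}\Big\}.$$

*(b) In the deterministic case,*

$$\mathbb E J(\hat\pi)\ge J(\pi^*)+\frac\tau2\,\gamma^{(N+1)\ell/b+3}.$$

**Drawback of All Batch Methods:** Take $N=1$ and $K=3$ in (b). Regret below $\tau/4$ then requires $2\ell/b+3>\tau/2$, so $m\ge|A|^{\Omega(\tau)}$ for large $\tau$. This applies to pessimistic methods too. On the same systems, 37 iterations of DAgger give regret at most $90H/m$ (Lemma 4.1 below).

**Exponentially Many Iterations:** Fix any integer $r\ge4$ and let $N\ge16$ be a power of two. Take

$$|A|=N,\qquad K^2=9N,\qquad m=N^r,\qquad\tau=8(r+3)\log_2(4N).\tag{2}$$

By (a), the regret after $N=2^{\Omega(\tau)}$ iterations is still at least $1/N$. So no learner with batch size polynomial in $K$, $|A|$, $\tau$ and $1/\epsilon$ can manage with $\mathrm{poly}(\tau,\log(K|A|/\epsilon))$ iterations. With two actions, the same argument gives $2^{\Omega(\sqrt\tau)}$ iterations.

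## 4. Iteration-Optimal Methods for Agnostic MBRL

DAgger must choose $\hat T^n$ before it sees $\rho_n$, which is why it pays an online regret. Our method fits $\hat T^n$ after sampling from $\rho_n$. It then keeps the next policy close enough to $\pi_n$ for this fit to remain useful.

> **Algorithm 1: Proximal system identification**
>
> **Input:** $\nu$, $N$, $m$, a step size $\eta>0$ and a supervised learner.
>
> Let $\beta=\tau/\eta$, and let $\pi_1$ choose actions uniformly.
>
> **For** $n=1$ **to** $N$:
>
> 1. Fit $\hat T^n$ to $m$ transitions drawn from $\rho_n$.
> 2. Solve
> $$Q_n(s,a)=C(s,a)+\gamma\,\mathbb E_{s'\sim\hat T^n_{sa}}W_n(s'),\qquad W_n(s)=-\beta\ln\sum_a\pi_n(a|s)\,e^{-Q_n(s,a)/\beta}.$$
> 3. Set $\pi_{n+1}(a|s)=\pi_n(a|s)\,e^{(W_n(s)-Q_n(s,a))/\beta}$.
>
> **Return** the uniform mixture $\hat\pi$ of $\pi_2,\dots,\pi_{N+1}$.

The equations in step 2 define a $\gamma$-contraction of $[0,\tau]^S$ in the sup norm. Their solution is therefore unique, lies in $[0,\tau]^S$, and can be found by value iteration.

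### 4.1 Analysis

The first guarantee assumes nothing about the real system or the models.

**Theorem 4.1.** *For every policy $\pi'$, Algorithm 1 satisfies*

$$J(\hat\pi)\le J(\pi')+\max\Big\{c^{\pi'}_\nu,\ \frac{e^\eta-1}{\eta}\Big\}H\,\bar\epsilon_{\rm prd}+\frac{\tau^2\ln|A|}{\eta N}.$$

With $\eta=1$, the coefficient of $\bar\epsilon_{\rm prd}$ equals that in (1) whenever $c^{\pi'}_\nu\ge e-1$. Suppose each fit is within $\epsilon_{\rm gen}$ of the best model for its own $\rho_n$. An average of minima is at most the minimum of the average, so $\bar\epsilon_{\rm prd}\le\bar\epsilon_{\rm mdl}+\epsilon_{\rm gen}$ on the algorithm's training distributions. The complexity of the class then affects only $m$, and the term that decays with $N$ involves neither the class nor $\nu$.

**Deterministic Models:** A deterministic model can score a whole action sequence before it is executed. This permits geometric convergence through a variant of the cross-entropy method (Rubinstein, 1999).

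**Theorem 4.2.** *For every integer $h\ge0$ there is an $N$-iteration method that fits a deterministic model to each $\rho_n$ and satisfies, for every real system and every $\pi'$,*

$$J(\hat\pi)\le J(\pi')+\max\{c^{\pi'}_\nu,\ 2|A|^{h/N}\}\,NH\,\bar\epsilon_{\rm prd}+\tau\gamma^h.$$

**Finite Sample Analysis:** Fix $A$, $\gamma$, $N$, $m$ and $c,K\ge1$. Let $\mathcal R_{\rm bit}$ be the smallest worst-case expected regret of an $(N,m)$-learner. The worst case is over $K$-separable one-bit systems and pairs $(\nu,\pi')$ with $c^{\pi'}_\nu\le c$. Define $\mathcal R_{\rm det}$ likewise for deterministic systems.

Once $N$ exceeds the perceptron's mistake bound, only sampling error remains.

**Lemma 4.1.** *If $N>4K^2$, DAgger with the perceptron gives $\mathcal R_{\rm bit},\mathcal R_{\rm det}\le10cHK^2/m$.*

For smaller $N$, the regret is governed by the single quantity

$$B=\frac{N\log m}{\log|A|}.$$

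**Theorem 4.3.** *Let $N\le K^2/9$ and $m\ge(cKN)^8$. Then*

$$\tfrac12\,\tau\gamma^{8B+3}\le\mathcal R_{\rm det}\le\tau\gamma^{\lfloor B/2\rfloor}+16Hm^{-1/4}.$$

*If also $\tau\ge8\lceil4\log m/\log|A|\rceil\log_2(4N)$, then*

$$\frac1{128}\min\Big\{\tau,\frac{\tau^2}{B}\Big\}\le\mathcal R_{\rm bit}\le19\min\Big\{\tau,\frac{\tau^2}{B}\Big\}.$$

To read this as an iteration count, let $K\ge3$ and $\epsilon<\tau/128$. Let $m$ be at least a sufficiently large polynomial in $c$, $K$, $\tau$ and $1/\epsilon$. Let $\tau$ be at least a sufficiently large constant times $\lceil\log m/\log|A|\rceil\log K$. By Lemma 4.1 and Theorem 4.3, the number of iterations needed for regret $\epsilon$ is

$$\Theta\Big(\min\Big\{K^2,\ \frac{\tau\log|A|}{\log m}\cdot\frac\tau\epsilon\Big\}\Big)\quad\text{in the one-bit case,}$$

$$\Theta\Big(\min\Big\{K^2,\ \frac{\tau\log|A|}{\log m}\cdot\log\frac\tau\epsilon\Big\}\Big)\quad\text{in the deterministic case.}$$

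DAgger is thus optimal whenever $K^2$ is the smaller term. Larger batches are a poor substitute for iterations, since squaring $m$ saves at most a constant factor.

## 5. Discussion

The lower bound survives extra help from the expert. The proof of Lemma 3.3 is unchanged if, after each iteration, the learner is told the whole row of every scenario it has met. Expert labels on all visited states therefore do not reduce the bound.

The form of access to $\nu$ does matter. DAgger only observes transitions from $\nu$, whereas PSDP (Bagnell et al., 2003) restarts the system there and runs its own policy. The PSDP argument, applied with fitted models, gives the following.

**Lemma 5.1.** *Suppose trajectories may start from states drawn from $\nu$. On $K$-separable one-bit systems, $N$ iterations then suffice for expected regret at most $\tau\gamma^N+8c^{\pi'}_\nu|A|N\tau HK^2/m$ against any $\pi'$.*

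For the parameters in (2), restarts reduce the number of iterations from $2^{\Omega(\tau)}$ to $O(\tau^2)$. The two kinds of access give similar agnostic guarantees, yet are exponentially far apart in iterations.

Our results have two limitations. First, states of the hard system take $\mathrm{poly}(N,m)$ bits to describe, and the logarithm of the number of candidate systems exceeds $m$. Some polynomial growth of the latter with $m$ is unavoidable, by the theorem of Uehara and Sun. The lower bound thus concerns guarantees that, like the SVM bound of Ross and Bagnell, do not depend on the size of the MDP. We claim no such bound for classes with small log-loss regret.

Second, the upper bounds do not optimize computation. Algorithm 1 is analyzed with exact planning, and the method of Theorem 4.2 enumerates action sequences.

## 6. Conclusion

For SVM dynamics with polynomial batches and all but very short horizons, we have determined the number of iterations of system identification up to a constant factor. DAgger's dependence on the model class can be removed, and so can its dependence on the accuracy. With one random bit per step, no algorithm removes both.

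## Supplementary Material

### A. Proofs for Section 3

**Proof of Lemma 3.1.** Take orthonormal vectors $e_0$ and $e_U$, one for each crash state. Define the *default* successor of $(s,a)$ to be the extended record before the verdict, $\mathsf{safe}$ at the verdict, and the current $z$ afterwards. The features are as follows.

- $\phi(s,a,z')=e_0$ if $z'$ is the default successor.
- $\phi(s,a,\mathsf{crash}(U))=e_U$ if $s$ is a verdict state, $U$ has $p$ columns, and the first break would be at $p$ if $Y_{\le p}$ were $U$.
- All other features are zero.

Whether the first break is at $p$ depends only on the first $p$ columns. So $\phi$ is well defined and independent of $Y$.

Let $w=e_0+2\sum_{p=1}^Le_{Y_{\le p}}$, so that $\|w\|^2=4L+1$. The default successor scores 1. If the true successor is a crash at the verdict, it scores 2. Every other successor scores 0. ∎

**Proof of Lemma 3.2.** Call an interval *bad* if the word at its left end is correct and the word at its right end is incorrect. If $x_L\ne y_{i,L}$, then $[0,L]$ is bad.

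Whatever word is written at the midpoint of a bad interval, one of the two halves is bad. The disturbance is drawn after that word is written, so it selects the bad half with probability $1/2$. Hence the final interval is bad with probability at least $2^{-d}$. The first incorrect position in a bad final interval is a break. ∎

**Proof of Lemma 3.3.** Treat a test run of $\hat\pi$ as the only episode of iteration $N+1$. A sample from $\nu$ is produced by drawing a scenario, running the expert and stopping at a geometric time. The expert never crashes, so this sample depends on $Y$ only through the row of its scenario.

At most $2Nm+1\le3Nm$ scenarios are drawn in total. They are distinct except with probability at most $(3Nm)^2/(2M)=1/4$. Fix distinct scenarios, together with all disturbances, stopping times and random choices of the learner and its policies. Only $Y$ remains random.

Consider a *censored* experiment in which, during iteration $n$, any crash whose first break is at a position $p>n$ is replaced by $\mathsf{safe}$. By induction on $n$, everything observed in iterations $1,\dots,n-1$ of this experiment is a function of $Y_{\le n-1}$ and of the rows of the scenarios drawn in those iterations. The same holds for the positions and words written in any episode of iteration $n$, because no transition before the verdict depends on $Y$.

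Call an episode of iteration $n$, with scenario $i$, *lucky* if it writes $x_p=y_{i,p}$ for some $p\ge n$. Its scenario is new, so the words $y_{i,p}$ with $p\ge n$ are uniform and independent of what it writes. It is therefore lucky with probability at most $L2^{-\ell}$. The probability that any episode of the censored experiment is lucky is at most

$$(Nm+1)L2^{-\ell}\le4N^2m\,2^{-\ell}\le1/4.$$

A break at $p>n$ requires $x_{p-1}=y_{i,p-1}$ with $p-1\ge n$, so only lucky episodes are ever censored. If no episode is lucky, the censored run is therefore also the real run. In that case the test episode has $x_L\ne y_{i,L}$, since $L\ge N+1$. The two failure probabilities sum to at most $1/2$. ∎

**Proof of Theorem 3.1.** Take $M=18N^2m^2$. In both parts we choose $d$ and $g$ so that $N+1\le L\le2N$. Then $4L+1\le9N\le K^2$, and the system is $K$-separable by Lemma 3.1. By Lemmas 3.2 and 3.3,

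$$\mathbb EJ(\hat\pi)\ge\tfrac12\,\tau\gamma^h2^{-d}\tag{3}$$

on average over $Y$, and hence for some fixed $Y$.

For (b), take $d=0$ and $g=N+1$. Then $h\le(N+1)\ell/b+3$.

For (a), take $g=\min\{N+1,\lceil\tau b/(4\ell)\rceil\}$, and let $d\ge0$ be least with $2^dg\ge N+1$. Then $L\le2N$, $d+1\le\log_2(4N)$ and $(g-1)\ell/b\le\tau/4$. Since $\lceil\ell/b\rceil\log_2(4N)\ge2$,

$$h\le\lceil\ell/b\rceil\log_2(4N)+\tau/4+2\le2\lceil\ell/b\rceil\log_2(4N)+\tau/4\le\tau/2 .$$

Thus $\gamma^h\ge1-h/\tau\ge1/2$. Also $2^{-d}=g/L\ge\frac12\min\{1,\tau b/(4\ell N)\}$. Substituting both into (3) proves (a). ∎

### B. Proofs for Sections 4 and 5

For a model $\hat T$, write $\Delta(s,a)=\frac12\|T_{sa}-\hat T_{sa}\|_1$. Write $\hat J$ and $\hat D_\pi$ for costs and distributions under the model.

We use the simulation lemma in the following coupled form. Run $\pi$ in the model. After each pair $(s,a)$, stop with probability $1-\gamma$. Otherwise draw $(\hat s',s')$ from a maximal coupling of $\hat T_{sa}$ and $T_{sa}$, and continue from $\hat s'$. Let $P_\pi$ be the law of this process, and let $F$ be the event that $\hat s'\ne s'$ at some step. Then

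$$|J(\pi)-\hat J(\pi)|\le\tau P_\pi(F)\le H\,\mathbb E_{D_\pi}\Delta.\tag{4}$$

To see this, note that expected total cost up to the stop equals expected discounted cost. A real run can be coupled to agree with the model run until the first disagreement. From then on, each has expected remaining cost in $[0,\tau]$, which gives the first inequality. The first disagreement occurs at step $t$ with probability at most $\gamma^t\mathbb E_{D^t_\pi}\Delta$. Summing over $t$ gives the second.

**Proof of Theorem 4.1.** Let $\Delta_n$ be the error function of $\hat T^n$, and let

$$\lambda_n(s,a)=\ln\frac{\pi_{n+1}(a|s)}{\pi_n(a|s)}=\frac{W_n(s)-Q_n(s,a)}{\beta}.$$

For any policy $\pi$ and any function $W$ on states, telescoping gives

$$J(\pi)-\mathbb E_\mu W=\tau\,\mathbb E_{(s,a)\sim D_\pi}\big[C(s,a)+\gamma\,\mathbb E_{T_{sa}}W-W(s)\big].\tag{5}$$

*The comparison policy.* Apply (5) to $\pi'$ and $W_n$. Since $W_n$ takes values in $[0,\tau]$, the bracket is at least $-\beta\lambda_n-\gamma\tau\Delta_n$. Hence

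$$\mathbb E_\mu W_n\le J(\pi')+\tau\beta\,\mathbb E_{D_{\pi'}}\lambda_n+c^{\pi'}_\nu H\,\mathbb E_\nu\Delta_n.\tag{6}$$

*The new policy.* Use the coupled process for the model $\hat T^n$. The log-likelihood ratio of $P_{\pi_{n+1}}$ to $P_{\pi_n}$ is the sum of $\lambda_n$ over the visited pairs. So

$$\kappa_n:=\mathrm{KL}(P_{\pi_{n+1}}\,\|\,P_{\pi_n})=\tau\,\mathbb E_{\hat D_{\pi_{n+1}}}\lambda_n .$$

Applying (5) inside the model gives $\hat J(\pi_{n+1})=\mathbb E_\mu W_n-\beta\kappa_n$. The Donsker–Varadhan inequality, applied to $\eta\mathbf 1_F$, gives

$$\eta P_{\pi_{n+1}}(F)\le\kappa_n+\ln\big(1+(e^\eta-1)P_{\pi_n}(F)\big)\le\kappa_n+(e^\eta-1)P_{\pi_n}(F).$$

Multiply this by $\beta=\tau/\eta$. Then use the first inequality of (4) for $\pi_{n+1}$ and the second for $\pi_n$. The terms $\beta\kappa_n$ cancel, leaving

$$J(\pi_{n+1})\le\hat J(\pi_{n+1})+\tau P_{\pi_{n+1}}(F)\le\mathbb E_\mu W_n+\frac{e^\eta-1}{\eta}H\,\mathbb E_{D_{\pi_n}}\Delta_n.\tag{7}$$

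*Averaging.* Combine (6) and (7) and average over $n$. Pointwise, $\sum_n\lambda_n=\ln(\pi_{N+1}/\pi_1)\le\ln|A|$. Moreover,

$$\mathbb E_\nu\Delta_n+\mathbb E_{D_{\pi_n}}\Delta_n=\mathbb E_{\rho_n}\|T_{sa}-\hat T^n_{sa}\|_1.\tag{8}$$

The stated bound follows. ∎

**Proof of Theorem 4.2.** Let $\alpha=1/(2|A|^{h/N})$. For each initial state $s$, keep a weight on every plan $\mathbf a\in A^h$, initially 1. Let $P_n(\cdot|s)$ be the normalized weights at iteration $n$. The policy $\pi_n$ draws a plan from $P_n(\cdot|s)$, executes it, and then repeats a fixed action.

After fitting $\hat T^n$, let $G_n(s,\mathbf a)$ be the $h$-step discounted cost of the plan in that model. Let

$$q_n(s)=\min\{q:\ P_n(G_n\le q\mid s)\ge\alpha\}.$$

Multiply by $1/\alpha$ the weight of every plan with $G_n(s,\mathbf a)<q_n(s)$.

From initial state $s$, the output $\hat\pi$ picks an index $n(s)$ minimizing $q_n(s)$. It draws its plan from $P_{n(s)}(\cdot|s)$ conditioned on $G_{n(s)}\le q_{n(s)}(s)$, and executes it in the same way.

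The plans whose weight is raised have probability less than $\alpha$, so each iteration less than doubles the total weight. A plan raised in all $N$ iterations would have weight $\alpha^{-N}=2^N|A|^h$, which exceeds the total. Hence

$$\min_nq_n(s)\le\max_nG_n(s,\mathbf a)\qquad\text{for all }s,\mathbf a.\tag{9}$$

For a real trajectory $(s_1,a_1,s_2,\dots)$, let $G$ be its $h$-step discounted cost, and let

$$E_n=\tau\sum_{t\ge1}\gamma^t\,\mathbf 1[\hat T^n\text{ mispredicts }s_{t+1}\text{ from }(s_t,a_t)].$$

The real and simulated runs agree until the first misprediction, so $|G-G_n(s_1,a_{1:h})|\le E_n$. Since the model is deterministic, $\mathbb E_\pi E_n=H\,\mathbb E_{D_\pi}\Delta_n$ for every $\pi$.

Apply (9) to the actions of a real trajectory of $\pi'$ and take expectations:

$$\mathbb E_\mu\min_nq_n\le J(\pi')+c^{\pi'}_\nu H\sum_n\mathbb E_\nu\Delta_n .$$

Along a trajectory of $\hat\pi$ from $s$, we have $G\le\min_nq_n(s)+E_{n(s)}$. Given $s$, the law of this trajectory is at most $1/\alpha$ times its law under $\pi_{n(s)}$. Therefore

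$$J(\hat\pi)\le\tau\gamma^h+\mathbb E_\mu\min_nq_n+\frac H\alpha\sum_n\mathbb E_{D_{\pi_n}}\Delta_n .$$

Combining the last two displays with (8) proves the theorem. ∎

**Proof of Lemma 4.1.** In iteration $n$, deploy a policy that is optimal for the current perceptron model, and draw $m$ transitions from $\rho_n$. If any is mispredicted, update on one such transition. Otherwise stop and output the current policy. By the mistake bound, the method stops within $\lfloor4K^2\rfloor+1\le N$ iterations.

Let $\theta_n$ be the classification error of the $n$th model under $\rho_n$. Given the past, iteration $n$ stops with probability $(1-\theta_n)^m$. Since $\theta(1-\theta)^m\le1/m$ on $[0,1]$, the expected error at the stopping iteration is at most $(4K^2+1)/m\le5K^2/m$. Now apply (1) to that single model and policy. ∎

**Proof of Theorem 4.3.** *Lower bounds.* The hypotheses give $K\ge3$ and $m\ge32N^2$, so $\ell\le\log_2(32N^2m)\le2\log_2m$. Also $b\ge\frac12\log_2|A|$. Hence $\ell/b\le4\log m/\log|A|$ and $N\ell/b\le4B$. Both lower bounds follow from Theorem 3.1.

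*Upper bounds.* Use the perceptron fit in every iteration, so that $\mathbb E\,\bar\epsilon_{\rm prd}\le8K^2/m$. Note that $c\le\sqrt m$ and $NK^2\le m^{1/4}$.

In the deterministic case, apply Theorem 4.2 with $h=\lfloor B/2\rfloor$, for which $|A|^{h/N}\le\sqrt m$. The expected regret is at most

$$\tau\gamma^h+16NHK^2/\sqrt m\le\tau\gamma^h+16Hm^{-1/4}.$$

In the one-bit case, apply Theorem 4.1 with $\eta=\frac12\ln m$, for which $(e^\eta-1)/\eta\le\sqrt m$. The expected regret is at most $2\tau^2/B+8K^2\tau^2/\sqrt m$. Since $B\le N\log_2m$,

$$8K^2B/\sqrt m\le8m^{-1/4}\log_2m\le\frac{32}{e\ln2}<17 .$$

So the expected regret is at most $19\tau^2/B$. It is also trivially at most $\tau$. ∎

**Proof of Lemma 5.1.** Let $\sigma_0$ be any policy. In iteration $j$, start from a state drawn from $\nu$, take a uniform action and then follow $\sigma_{j-1}$. Compute the perceptron fit on $m$ transitions from the resulting discounted distribution.

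Let $Q_j$ and $\hat Q_j$ be the action-value functions of $\sigma_{j-1}$ in the system and in this model. Let $\sigma_j$ take an action minimizing $\hat Q_j$ and then follow $\sigma_{j-1}$. Put $\delta_j(s)=\max_a|Q_j(s,a)-\hat Q_j(s,a)|$. Applying (4) from each starting pair shows that $\mathbb E_\nu\delta_j$ has expectation at most $4|A|HK^2/m$.

Let $J_t$ be the cost of following $\pi'$ for $t$ steps and then $\sigma_{N-t}$. Then $J_0=J(\sigma_N)$ and $J_N\le J(\pi')+\tau\gamma^N$. With $j=N-t+1$,

$$J_{t-1}-J_t\le2\gamma^{t-1}\mathbb E_{D^t_{\pi'}}\delta_j\le2\tau c^{\pi'}_\nu\,\mathbb E_\nu\delta_j .$$

Summing over $t=1,\dots,N$ gives the stated bound for the output $\sigma_N$. ∎
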